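# The Price of Unbiased Sliding-Window Counting on Steady Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sliding-window sketches are made unbiased so that their estimates can be averaged and summed. We determine what this costs, including the leading constant, for one flow whose packet counts per time slot are i.i.d. and bounded, with variance $\sigma^2$. Let $W$ be the window length and let the memory be $M\le W^{1-\delta}$. Among all algorithms with $M\ge\ln^4W$ bits, the least mean squared error of the average of $k$ independent copies is
$$(1+o(1))\,\frac{2\sigma^2W}{\pi^2M\ln 2}\cdot\frac{\operatorname{arcosh}^2\sqrt k}{k-1}\qquad(1\le k\le W/M).$$
Requiring unbiasedness on every stream multiplies the least error of one copy by $(\frac14+o(1))\ln^2(W/M)$. We also find the law for $M\to\infty$ linear counters, where the factor is $(1+o(1))\ln^2(W/M)$. Both optima are attained by clearing time segments in rotation and storing randomly chosen cosine coefficients of each segment. The bit-optimal version is not claimed to be fast.

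**Index Terms**—Sliding Windows, Sketches, Unbiased Estimation, Bias–Variance Trade-off, Lower Bounds.

## 1 Introduction

### 1.1 Background and Motivation

The Unbiased Cleaning (UC) sketch of Wu et al. [1] estimates the size of a flow in a sliding window. Each of its estimators keeps one counter per time segment and clears the counters in rotation. An optimization called Linear Scaling prorates the oldest counter, and the basic sketch answers with the mean of $k$ estimators.

The proof of unbiasedness in [1] assumes that packets are evenly spread near the old edge of the window. Even a flow of constant rate is evenly spread only on average. On the stream that actually arrives, a packet that has just expired is still counted under about half of the cleaning phases. The resulting bias is shared by all $k$ estimators, so averaging does not remove it.

One could remove this bias by remembering more about the inside of a segment, but that memory could also have been used to reduce the variance. We therefore ask:

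> *With a given memory, how much variance must a sliding-window estimator accept in order to reduce its bias? Which estimator is best if $k$ copies are to be averaged?*

### 1.2 Proposed Solution

We call traffic *steady* if its counts per slot are i.i.d. and bounded. Bias and variance are taken over the estimator's own coins, for a fixed stream. The squared bias and the variance are then averaged over steady traffic. We minimize
$$L_k=\text{variance}+k\cdot\text{bias}^2 .$$
For integer $k$, the mean of $k$ independent copies has mean squared error $L_k/k$. The case $k=\infty$ requires unbiasedness on every stream.

Memory is measured either in *bits*, with no restriction on the algorithm, or in real *counters*, with linear updates and queries. Section 2.1 gives the definitions. Put
$$\Gamma_{\rm bit}(k)=\frac{2}{\ln2}\cdot\frac{k\operatorname{arcosh}^2\sqrt k}{k-1},\qquad \Gamma_{\rm cnt}(k)=\Big(\frac{k\ln k}{k-1}\Big)^2,$$
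with the limiting values $2/\ln 2$ and $1$ at $k=1$. We write $\Gamma$ for the function of the model under discussion.

**Theorem 1.** *Fix $\delta>0$ and a steady traffic law with variance $\sigma^2>0$ per slot. Let $W\to\infty$ and $M\le W^{1-\delta}$. Assume $M\ge\ln^4W$ in the bit model and $M\to\infty$ in the counter model. Then, uniformly in $1\le k\le\infty$,*
$$\inf L_k=(1+o(1))\,\frac{\sigma^2W}{\pi^2M}\;\Gamma\big(\min\{k,\,W/M\}\big),$$
*where the infimum is over all estimators with memory $M$.*

In this setting the theorem has three consequences.

- **Unbiasedness costs a squared logarithm.** The best $M$-bit error is asymptotically $2\sigma^2W/(\pi^2M\ln2)$. The best unbiased error is $\frac14\ln^2(W/M)$ times larger, whatever the algorithm.
- **Averaging does not gain a factor $k$.** For large $k\le W/M$, the best average of $k$ copies improves on the best single copy by only about $4k/\ln^2k$ for bits and $k/\ln^2k$ for counters.
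- **The cost is incurred gradually.** Reducing the squared bias to a fraction $\varepsilon$ of the best error multiplies the error by $\Theta(\ln^2(1/\varepsilon))$ (Section 5).

The upper bounds come from the **Spectral Cleaning (SC) estimator**. It keeps the segments and the cleaning rule of [1], prorates the oldest segment, and adds a randomized correction. We review related work in Section 2, describe SC in Section 3, prove Theorem 1 in Section 4, and give applications in Section 5.

## 2 Related Work

### 2.1 Preliminaries

**Data Stream:** A flow sends $x_t\in\{0,\dots,Q\}$ packets in slot $t\ge1$, where $Q$ is fixed. We set $x_t=0$ for $t\le0$. The flow size at time $T$ is $f_T=\sum_{T-W<t\le T}x_t$. In steady traffic the $x_t$, $t\ge1$, are i.i.d. with mean $\mu$ and variance $\sigma^2$.

**Estimators:** An estimator has a seed $\xi$, independent of the traffic, which contains all its coins. It updates a state by $z_t=F_t(z_{t-1},x_t,\xi)$ and answers $\hat f_t=H_t(z_t,\xi)$.

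- In the *bit model*, $z_t\in\{0,1\}^M$ and the maps are arbitrary.
- In the *counter model*, $z_t\in\mathbb R^M$ and the maps are affine for every fixed $\xi$. A row of the UC sketch is an example.

The lower bounds allow the seed and the clock for free. Our bit algorithm fits in $M$ bits even when it must store them.

**Loss:** On steady traffic, define
$$\beta_T^2=E_x\big(E_\xi\hat f_T-f_T\big)^2,\qquad V_T=E_x\operatorname{Var}_\xi\hat f_T,\qquad L_k=\sup_{T\ge2W}\big(V_T+k\beta_T^2\big).$$
An estimator is *unbiased* if $E_\xi\hat f_T=f_T$ for every stream and every $T$. We set $L_\infty=\sup_{T\ge 2W}V_T$ for unbiased estimators and $L_\infty=\infty$ otherwise.

### 2.2 Sliding-window Algorithms

Datar et al. [2] determined the order of the worst-case memory for window counting with relative error. Ben Basat et al. [3] did so for additive error. Feng and Meng [4] study the memory needed to maintain a window count of random bits under mean squared error. These bounds concern total error. Our subject is its division into bias and variance.

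Factorizations of the prefix-sum matrix give turnstile sketches for range sums with worst-case $\ell_1$ error [5]. The spectrum of that matrix also governs private continual counting [6], and it is the source of our logarithm.

### 2.3 Unbiased Compression

The closest results concern compressing a fixed object.

Berger [7] showed that Brownian motion has distortion $2\sigma^2/(\pi^2R\ln2)$ at $R$ bits per unit time. This is the static Gaussian counterpart of our bit bound at $k=1$. Derpich, Østergaard and Goodwin [8] found, in parametric form, the Gaussian rate-distortion function when the error must be uncorrelated with the source. That is the static Gaussian counterpart of $k=\infty$. Østergaard, Erez and Zamir [9] study independent encodings of one source and use the fact that averaging $k$ of them multiplies the signal-to-noise ratio by $k$.

Benzing et al. [10] and Barnes, Cameron and Howard [11] found the best unbiased low-rank approximation of a matrix. This is the static counterpart of our counter bound at $k=\infty$. We take the systematic sampling of spectral components from [11]. Making a quantizer unbiased by rotating and rescaling is also a known idea [12].

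To our knowledge, the two closed-form laws in $k$ are new. So is the proof that they are the optima for streaming algorithms on non-Gaussian traffic, with fixed memory and, at $k=\infty$, exact unbiasedness on every stream.

## 3 The Spectral Cleaning Estimator

TABLE 1: Main Notations

| Notation | Meaning |
|---|---|
| $d+1$ | number of stored segments |
| $B=\lceil W/d\rceil$ | length of a segment |
| $n$ | integer memory budget of a segment |
| $s_j$ | precision (signal-to-noise ratio) of frequency $j$ |
| $c(s)$ | memory cost of precision $s$ |

### 3.1 Data Structure

Time is cut into segments of length $B$, with a uniformly random phase. A ring of $d+1$ cells holds the latest segments. A segment with counts $u_1,\dots,u_B$ has total $S=\sum_iu_i$ and cosine coefficients
$$y_j=\sum_{i=1}^Bu_i\phi_j(i),\qquad\phi_j(i)=\sqrt{\tfrac2B}\cos\frac{\pi j(i-1/2)}B\qquad(1\le j<B).$$
Its cell stores $S$ exactly, together with the coefficients in a random set $J$. The same set $J$ serves all segments.

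The precisions are chosen from the cost function
$$c(s)=\frac s{1+s}\ \ \text{(counters)},\qquad c(s)=\tfrac12\log_2(1+s)\ \ \text{(bits)}.$$
In both models $c'(s)\le1/(1+s)$, and
$$\sqrt{\Gamma(k)}=\int_0^\infty\frac{k\sqrt{c'(s)}}{1+ks}\,ds. \tag{1}$$
For counters, (1) follows by partial fractions. For bits, substituting $v=\sqrt{1+s}$ gives $\sqrt{2/\ln2}\,\operatorname{artanh}(r)/r$ with $r=\sqrt{1-1/k}$, and $\operatorname{artanh}r=\operatorname{arcosh}\sqrt k$. In particular, $\Gamma$ is increasing, $\Gamma\ge1$, and $\Gamma(k)/\ln^2k$ has a positive limit.

For a finite design parameter $k\ge1$, define
$$h(s)=\frac{nk}{\sqrt{\Gamma(k)}\,(1+ks)\sqrt{c'(s)}},\qquad s_j=\sup\{s\ge0:h(s)>j-\tfrac12\}, \tag{2}$$
with $\sup\emptyset=0$. The function $h$ is continuous and nonincreasing. For counters $s_j=\infty$ is possible, and formulas are then read as limits.

### 3.2 Operations of Basic SC

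The basic version works in the counter model.

**Initialization:** Put $p_j=s_j/(1+s_j)$. For $k>1$, this is
$$\frac{n}{(j-1/2)\ln k}-\frac1{k-1}$$
clipped to $[0,1]$. Draw $J$ by systematic sampling: lay intervals of lengths $p_j$ end to end, and keep those hit by a uniformly shifted copy of $\mathbb Z$. Then $\Pr(j\in J)=p_j$ and $|J|\le\lceil\sum_jp_j\rceil$.

**Insertion:** In slot $i$ of the open segment, add $x_t$ to its total. For each $j\in J$, add $x_t\phi_j(i)$ to its counter $j$.

**Cleaning:** When a segment opens, clear the oldest cell and reuse it. A window meets at most $d+1$ segments, so nothing needed is lost.

**Query:** The *edge segment* is the one containing slot $T-W+1$. It is complete because $B\le W$. Let $a\in\{0,\dots,B-1\}$ be the number of its expired slots. Let $S$ and $y_j$ refer to this segment, and put $\hat y_j=y_j/p_j$ for $j\in J$ and $\hat y_j=0$ otherwise. With $S_{\rm all}$ the sum of the totals of the segments that meet the window, return
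$$\hat f_T=S_{\rm all}-\frac aBS-\sum_{j}\gamma_j\hat y_j\psi_j(a),\qquad\psi_j(a)=\sqrt{\tfrac2B}\,\frac{\sin(\pi ja/B)}{2\sin(\pi j/2B)}. \tag{3}$$

There are two settings of the weights.

- *Tuned SC* for a given $k$ uses $\gamma_j=ks_j/(1+ks_j)$.
- *Unbiased SC* uses (2) with $k_0=B\ln^3W$, and all $\gamma_j=1$.

### 3.3 Optimized Version

The bit version compresses each segment when it closes. It uses (2) with the bit cost and a small constant $\eta\in(0,1)$.

**Sampling:** For $s_j>0$, let $q_j$ be the least number of the form $\eta(1+\eta)^i$, with integer $i\ge0$, that is at least $s_j$. Frequencies with the same $q_j$ form a *class*. Within each class, draw the members of $J$ by systematic sampling with
$$p_j=\frac{1+1/q_j}{1+1/s_j}\le1.$$

**Rounding:** Round each increment $x_t\phi_j(i)$ to an adjacent multiple of $1/W$, independently and without changing its mean. Call the accumulated value $\tilde y_j$.

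**Quantizing:** When a segment closes, encode the sampled $\tilde y_j$ of each class as one vector, using Lemma 1 below with the precision $q$ of that class. Each class uses the same rotation in all segments. At query time, $\hat y_j$ is the decoded coordinate divided by $p_j$ if $j\in J$, and $0$ otherwise. The answer is again (3).

## 4 Mathematical Analysis

### 4.1 Proof Sketch

Both bounds reduce to one allocation problem. A component stored with precision $s$ costs $c(s)$ memory. It contributes to $L_k$ in proportion to
$$\min_\gamma\Big\{k(1-\gamma)^2+\frac{\gamma^2}s\Big\}=\frac k{1+ks},\qquad\text{attained at }\gamma=\frac{ks}{1+ks}. \tag{4}$$
When $s=0$ we take $\gamma=0$ and omit the second term.

For any precisions $s_j$ and weights $w_j\ge0$, write $N(s)=\#\{j:s_j>s\}$. Then
$$\sum_jc(s_j)=\int_0^\infty N(s)c'(s)\,ds,\qquad\sum_j\frac{kw_j}{1+ks_j}=\int_0^\infty\frac{k^2}{(1+ks)^2}\sum_{j:s_j\le s}w_j\,ds. \tag{5}$$
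For window sums the weights decay like $j^{-2}$, so the inner sum behaves like $1/N(s)$. Cauchy–Schwarz then produces the integral (1), and (2) is its equality case.

### 4.2 Proof of Unbiasedness

We use Rogers' covering theorem [13]: a ball of radius $R>1$ in $\mathbb R^g$ can be covered by $O(g^{5/2}R^g)$ unit balls. For $g<9$ this is the usual volume bound.

**Lemma 1.** *Let $g\ge1$ and $q>0$. Using a shared random orthogonal matrix, any $v\in\mathbb R^g$ can be encoded by $\|v\|^2$ and $gc_{\rm bit}(q)+O(\ln(g+1))$ further bits, so that the decoded vector satisfies*
$$E\hat v=v,\qquad E\hat v_j^2\le(1+1/q)\sum_i\theta_{ji}v_i^2 .$$
*Here $\theta$ is a stochastic matrix that does not depend on $v$.*

*Proof.* Let $\varphi\in(0,\pi/2)$ satisfy $\sin^2\varphi=1/(1+q)$. Cover the unit sphere by $O(g^{5/2}(1+q)^{g/2})$ balls of radius $\sin\varphi$, and normalize their centres. This gives a set $\mathcal C$ of unit vectors that comes within angle $\varphi$ of every direction.

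Let $U$ be a Haar orthogonal matrix. Store the index of a $w\in\mathcal C$ maximizing $\langle Uv,w\rangle$, and decode
$$\hat v=\frac{\|v\|}{\alpha}\,U^{\top}w,\qquad\alpha=E\max_{w\in\mathcal C}\langle Ue_1,w\rangle\ge\cos\varphi .$$
The law of $\hat v$ is invariant under orthogonal maps fixing $v$. Hence $E\hat v=v$, and
$$E\hat v\hat v^\top=\alpha^{-2}\Big(\tau\,vv^\top+(1-\tau)\frac{\|v\|^2I-vv^\top}{g-1}\Big)$$
for some $\tau\in[0,1]$ independent of $v$. For $g=1$ we have $\tau=1$ and omit the second term. Take diagonal entries and use $\alpha^{-2}\le1+1/q$. □

**Theorem 2.** *For all sufficiently large $W$, unbiased SC is unbiased on every stream, in both models.*

*Proof.* The $\phi_j$ and the normalized constant vector form an orthonormal basis, and $\sum_{i\le a}\phi_j(i)=\psi_j(a)$. So the expired part of the edge segment has size $aS/B+\sum_jy_j\psi_j(a)$. For any weights, it follows that
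$$\hat f_T-f_T=\sum_j(y_j-\gamma_j\hat y_j)\,\psi_j(a). \tag{6}$$

Fix the stream and the phase. If $s_j>0$, then $E\hat y_j=y_j$, because rounding, quantizing and reweighted sampling each preserve the mean.

It remains to check that every $s_j$ is positive. Since $c'\le1$ and $\sqrt{\Gamma(k_0)}=O(\ln W)$, for large $W$ we have
$$h\Big(\frac{\ln W}{k_0}\Big)\ge\frac{B\ln^3W}{\sqrt{\Gamma(k_0)}\,(1+\ln W)}\ge B.$$
Therefore
$$k_0s_j\ge\ln W\qquad(1\le j<B), \tag{7}$$
and (6) has mean zero when all $\gamma_j=1$. □

### 4.3 Variance

Put $\kappa_j=1/(4\sin^2(\pi j/2B))$. Orthogonality of the discrete sines gives
$$\sum_{a=0}^{B-1}\psi_j(a)\psi_l(a)=\kappa_j\mathbf 1[j=l]. \tag{8}$$

**Lemma 2.** *The precisions (2) satisfy*
$$\sum_jc(s_j)\le n+\tfrac12c(s_1),\qquad\frac1B\sum_j\frac{k\kappa_j}{1+ks_j}\le\frac{B\,\Gamma(k)}{\pi^2n}.$$
*In the bit model, also $s_1\le4n^2$.*

*Proof.* Here $N(s)=\#\{1\le j<B:j-\frac12<h(s)\}$. Thus $N\le h+\frac12$, and $N(s)=0$ for $s\ge s_1$. By (1), $\int_0^\infty hc'=n$. The first claim follows from (5).

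If $N(s)<B-1$, then $N(s)+\frac12\ge h(s)$. Convexity of $1/\sin^2$ gives
$$\sum_{j>N(s)}\kappa_j\le\int_{N(s)+1/2}^B\frac{du}{4\sin^2(\pi u/2B)}=\frac B{2\pi}\cot\frac{\pi(N(s)+1/2)}{2B}\le\frac{B^2}{\pi^2h(s)}.$$
If $N(s)=B-1$, the sum is empty. By (1),
$$\int_0^\infty\frac{k^2\,ds}{(1+ks)^2h(s)}=\frac{\Gamma(k)}n,$$
so (5) gives the second claim.

For bits, $\Gamma\ge2/\ln2$. Hence $h(s)\le n\ln2\cdot\sqrt{1+s}/s\le n/\sqrt s$ for $s\ge1$, which gives $s_1\le4n^2$. □

**Theorem 3.** *Let $\sigma_*^2=\sigma^2$ for counters and $\sigma_*^2=\sigma^2+5n^2/W$ for bits. On steady traffic, tuned SC satisfies*
$$L_k\le\frac{\sigma_*^2B\,\Gamma(k)}{\pi^2n}.$$
*For large $W$, unbiased SC satisfies*
$$L_\infty\le\Big(1+\frac1{\ln W}\Big)\frac{\sigma_*^2B\,\Gamma(k_0)}{\pi^2n}.$$

*Proof.* For $T\ge2W$, the edge segment consists of $B$ i.i.d. counts, whatever the phase. So $a$ is uniform and independent of $(y,\hat y)$, and $Ey_j^2=\sigma^2$.

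We first show that, for $s_j>0$,
$$E(\hat y_j-y_j)^2=E\hat y_j^2-\sigma^2\le\sigma_*^2/s_j. \tag{9}$$
For counters, $E\hat y_j^2=\sigma^2/p_j=\sigma^2(1+1/s_j)$. For bits, $E\tilde y_j^2\le\sigma^2+B/W^2\le\sigma^2+1/W$. Applying Lemma 1 conditionally on $J$ gives
$$E\hat y_j^2\le(\sigma^2+1/W)\frac{1+1/q_j}{p_j}=(\sigma^2+1/W)(1+1/s_j).$$
Since $1+s_j\le5n^2$, (9) follows.

By (6), (8) and (9),
$$V_T+\beta_T^2=\frac1B\sum_j\kappa_jE(y_j-\gamma_j\hat y_j)^2\le\frac{\sigma_*^2}B\sum_j\kappa_j\Big((1-\gamma_j)^2+\frac{\gamma_j^2}{s_j}\Big).$$
The cross terms vanish by (8), so no independence between frequencies is needed.

By Jensen's inequality, conditioning on the phase can only increase the mean squared bias. Hence
$$\beta_T^2\le\frac{\sigma^2}B\sum_j\kappa_j(1-\gamma_j)^2.$$
Add $k-1$ times this inequality to the previous one. Then (4) and Lemma 2 give the bound for tuned SC.

For unbiased SC all $\gamma_j=1$, and (7) gives
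$$\frac1{s_j}\le\Big(1+\frac1{\ln W}\Big)\frac{k_0}{1+k_0s_j}.$$
Apply Lemma 2 with $k_0$. □

### 4.4 Memory

**Lemma 3.** *Under the assumptions of Theorem 1, one can choose $n\le\lceil\ln^2W\rceil$ and $d$, independently of $k$, so that SC uses memory at most $M$ on every stream and*
$$\frac Bn=(1+o(1))\frac WM\ \ \text{(counters)},\qquad\frac Bn=(1+3\eta+o(1))\frac WM\ \ \text{(bits)}.$$

*Proof.* **Counters.** By Lemma 2, $\sum_jp_j\le n+\frac12$. So a cell needs at most $n+2$ counters, including its total. Take $n=\lceil\min\{\sqrt M,\ln W\}\rceil$ and $d=\lfloor M/(n+2)\rfloor-1$.

**Bits.** Take $n=\lceil\ln^2W\rceil$. We claim that $p_jc(q_j)\le(1+\eta)c(s_j)$. If $s_j>\eta$, this follows from $q_j\le(1+\eta)s_j$ and concavity. If $s_j\le\eta$, then $q_j=\eta$ and
$$p_jc(q_j)=(1+\eta)\frac{c(\eta)}\eta\cdot\frac{s_j}{1+s_j}\le(1+\eta)\frac{\ln(1+s_j)}{2\ln2}.$$

Since $s_1\le4n^2$, there are $O_\eta(\ln n)$ classes. Each class has at most one more sampled member than the sum of its $p_j$. Its squared norm is a polynomially bounded multiple of $W^{-2}$, so it takes $O(\ln W)$ bits. By Lemmas 1 and 2, for large $W$ a closed segment therefore takes at most
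$$(1+\eta)n+O_\eta(\ln n\ln W)\le(1+2\eta)n$$
bits. The claim also gives $|J|=O_\eta(n)$, because $c(q_j)\ge c(\eta)$. So the open segment takes $O_\eta(\ln^3W)=o(M)$ bits. Take $d=\lfloor M/((1+3\eta)n)\rfloor$.

The seed and clock can be stored in $o(M)$ further bits. The set $J$ and the current position in the ring take $O_\eta(n\ln W)$ bits, and the rounding coins are used only once. For a class with $g$ sampled members, there are $2^{O(g\ln W)}$ possible vectors $v$. By Carathéodory's theorem, Haar measure can be replaced by a law on $2^{O(g\ln W)}$ matrices that preserves every $E\hat v_j$ and $E\hat v_j^2$. The analysis uses only these moments. The indices of the chosen matrices take $O_\eta(n\ln W)$ bits in total. The codebooks and the lists of matrices are fixed parts of the program. □

### 4.5 Lower Bound

We use the Komlós–Major–Tusnády theorem [14] in the following form. Let $Y_1,\dots,Y_W$ be i.i.d., centred and bounded, with variance $\sigma^2$. They can be coupled with i.i.d. $N(0,\sigma^2)$ variables $G_i$ so that
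$$E\max_{j\le W}\Big|\sum_{i\le j}(Y_i-G_i)\Big|^2\le C_0^2\ln^2W, \tag{10}$$
where $C_0$ depends only on the law of $Y_1$.

**Theorem 4.** *In either model, let $W\ge2$, $M\ge4$ and $1\le k<\infty$. On steady traffic, every estimator with memory $M$ satisfies*
$$\sqrt{L_k}\ \ge\ \frac{\sigma\sqrt W}{\pi}\cdot\frac{\sqrt{\Gamma(k)}-2/\sqrt M}{\sqrt{M+c(M)}}-C\sqrt k\ln W,$$
*where $C$ depends only on the traffic law.*

*Proof.* We may assume $L_k<\infty$.

**Step 1: one state must answer $W$ queries.** Let $t=2W$ and $Y_i=x_{t+1-i}-\mu$ for $1\le i\le W$. Let $A$ be the $W\times W$ lower triangular matrix of ones. For $1\le j\le W$, put $T_j=t+W-j$ and
$$Z_j=\hat f_{T_j}-j\mu-\sum_{t<u\le T_j}x_u.$$
Then $Z$ is a function of $z_t$, the seed and the traffic after $t$. Also $(Z-AY)_j=\hat f_{T_j}-f_{T_j}$.

For a random vector $X$, define
$$\Lambda(X)=\frac1W\Big(E\|Z-AX\|^2+(k-1)\,E\big\|E[Z-AX\mid X]\big\|^2\Big).$$
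Since $Y$ is a function of the traffic, Jensen's inequality gives $\Lambda(Y)\le L_k$.

**Step 2: choice of source.** For counters, let $X=Y$. For bits, let $X=G$, drawn from the coupling (10) given $Y$, using fresh randomness. Then $G$ and $Z$ are conditionally independent given $Y$, so
$$E[Z-AG\mid G]=E\big[E[Z-AY\mid Y]\,\big|\,G\big]+E[AY-AG\mid G].$$
Jensen's inequality, the triangle inequality and (10) give, in both models,
$$\sqrt{\Lambda(X)}\le\sqrt{L_k}+C_0\sqrt k\ln W. \tag{11}$$

**Step 3: every estimator has precisions.** Write the singular value decomposition $A=\sum_j\sqrt{\lambda_j}\,\ell_jr_j^\top$. The values are classical (see [6]):
$$\lambda_j=\frac1{4\sin^2\frac{(2j-1)\pi}{4W+2}}\ge\frac{W^2}{\pi^2j^2}\qquad(1\le j\le W). \tag{12}$$
Put $X'_j=\langle r_j,X\rangle$ and $Z'_j=\langle\ell_j,Z\rangle/\sqrt{\lambda_j}$. The vector $X'$ is centred with covariance $\sigma^2I$.

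Let $\rho_j$ be the correlation of $X'_j$ and $Z'_j$, taken to be $0$ if $Z'_j$ is constant. For the rest of this proof, define
$$s_j=\frac{\rho_j^2}{1-\rho_j^2},\qquad\gamma_j=\frac{E[X'_jZ'_j]}{\sigma^2}.$$
The residual $Z'_j-\gamma_jX'_j$ is orthogonal to $X'_j$. When $s_j>0$, its variance is $\sigma^2\gamma_j^2/s_j$. Hence, with the convention of (4),
$$E(Z'_j-X'_j)^2\ge\sigma^2\big((1-\gamma_j)^2+\gamma_j^2/s_j\big).$$
The variable $E[Z'_j-X'_j\mid X]$ has inner product $(\gamma_j-1)\sigma^2$ with $X'_j$. Its second moment is therefore at least $\sigma^2(1-\gamma_j)^2$. By (4),
$$\Lambda(X)\ge\frac{\sigma^2}W\sum_j\frac{k\lambda_j}{1+ks_j}. \tag{13}$$

**Step 4: the precisions obey $\sum_jc(s_j)\le M$.**

For counters, $Z'=RX'+b$, where $(R,b)$ is independent of $X'$. The matrix $R$ factors through $z_t$, so it has rank at most $M$. Let $R_j$ be its $j$-th row, and let $P$ be the orthogonal projection onto its row space. Then
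$$|R_{jj}|=|\langle R_j,Pe_j\rangle|\le\|R_j\|\sqrt{P_{jj}}.$$
Also $\gamma_j=ER_{jj}$ and $\operatorname{Var}Z'_j\ge\sigma^2E\|R_j\|^2$. Cauchy–Schwarz gives $c(s_j)=\rho_j^2\le EP_{jj}$. These terms sum to $E\operatorname{tr}P\le M$.

For bits, the $X'_j$ are independent Gaussians. The best affine predictor of $X'_j$ from $Z'_j$ has error variance $\sigma^2(1-\rho_j^2)$. A Gaussian maximizes entropy for a given variance, so
$$I(X'_j;Z'_j)\ge-\tfrac12\log_2(1-\rho_j^2)=c(s_j).$$
The source $X$ is independent of $(\xi,x_{>t})$. By independence of its coordinates and data processing,
$$\sum_jI(X'_j;Z'_j)\le I(X;Z)\le I(X;z_t\mid\xi,x_{>t})\le M.$$

**Step 5: optimization.** The $\lambda_j$ decrease, so (12) gives
$$\frac1W\sum_{j:s_j\le s}\lambda_j\ge\frac W{\pi^2}\sum_{j=N(s)+1}^Wj^{-2}\ge\frac W{\pi^2(N(s)+1)}-1.$$
By (5) and (13),
$$\Lambda(X)\ge\frac{\sigma^2W}{\pi^2}\int_0^M\frac{k^2\,ds}{(1+ks)^2(N(s)+1)}-\sigma^2k.$$
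Step 4 and (5) give $\int_0^M(N+1)c'\le M+c(M)$. By Cauchy–Schwarz, the displayed integral is at least
$$\frac1{M+c(M)}\Big(\int_0^M\frac{k\sqrt{c'(s)}}{1+ks}\,ds\Big)^2.$$
The integrand of (1) is at most $s^{-3/2}$. So the integral in parentheses is at least $\sqrt{\Gamma(k)}-2/\sqrt M\ge0$. Taking square roots and using (11) completes the proof. □

### 4.6 Proof of Theorem 1

Put $K=\min\{k,W/M\}$. Since $\ln(W/M)\ge\delta\ln W$, changing the argument $W/M$ of $\Gamma$ by a polylogarithmic factor changes its value by a factor $1+o(1)$.

For the lower bound, let $k'=\min\{k,\,W/(M\ln^3W)\}$. Then $L_k\ge L_{k'}$ and $\Gamma(k')=(1-o(1))\Gamma(K)$. Moreover $\sqrt{k'}\ln W=o(\sqrt{W/M})$. Apply Theorem 4 with $k'$.

For the upper bound, combine Theorem 3 and Lemma 3. If $k\le W/M$, use tuned SC. Otherwise use unbiased SC, for which $L_k=L_\infty$ and $k_0$ is within a polylogarithmic factor of $W/M$. All estimates are uniform in $k$. In the bit model, finally let $\eta\to0$. □

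## 5 Applications

We keep the assumptions of Theorem 1. Let $D=\inf L_1$ be the least mean squared error, and let $\Phi(k)=\Gamma(k)/\Gamma(1)$. Table 2 evaluates the formulas; it does not report experiments.

TABLE 2: Asymptotic Value of $(\inf L_k)/D$

| $k$ | 1 | 2 | 16 | 256 | $\infty$ |
|---|---|---|---|---|---|
| Bits | 1 | 1.55 | 4.54 | 12.1 | $\frac14\ln^2(W/M)$ |
| Counters | 1 | 1.92 | 8.75 | 31.0 | $\ln^2(W/M)$ |

**Bias–Variance Frontier:** For each fixed $k>1$, tuned SC (with $\eta\to0$ slowly for bits) satisfies
$$\big(\beta_T^2/D,\ V_T/D\big)\to\big(\Phi'(k),\ \Phi(k)-k\Phi'(k)\big).$$
Indeed, $\beta_T$ and $V_T$ do not depend on $T\ge2W$ for SC. By Theorem 1, any limit point $(b,v)$ satisfies $v+k'b\ge\Phi(k')$ for all $k'\ge1$, with equality at $k'=k$. So this line is the tangent to $\Phi$ at $k$. Theorem 1 also shows that no estimator asymptotically improves both coordinates at all times.

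**Nearly Unbiased Estimators:** Require $\beta_T^2\le\varepsilon D$ for all $T\ge2W$. Let $W\to\infty$ and then $\varepsilon\to0$. The least value of $\sup_{T\ge2W}V_T$ is $(\frac14+o(1))D\ln^2(1/\varepsilon)$ for bits and $(1+o(1))D\ln^2(1/\varepsilon)$ for counters.

For the lower bound, take $k=1/\varepsilon$, so that $\sup_TV_T\ge L_k-D$. For the upper bound, take $k=\varepsilon^{-1}\ln^3(1/\varepsilon)$ and use $V_T\le L_k$ and $\beta_T^2\le L_k/k$.

**Distributed Sum Query:** Suppose $k$ nodes run independent copies of one estimator and add their answers. Each node sees steady traffic with the given law, but the nodes' streams may depend on each other arbitrarily. By Cauchy–Schwarz, the mean squared error is at most $kV_T+k^2\beta_T^2$, with equality when the streams coincide. So $k\inf L_k$ is the least error that can be guaranteed over all such dependence.

**Many Flows:** Place one unbiased counter estimator in each of the $b$ buckets of a Count sketch [15], with pairwise independent bucket and sign hashes. The proof of Theorem 2 applies to signed inputs. Given the hashes, the expected answer is therefore the Count sketch estimate for the exact window. Hence the estimate for flow $i$ is unbiased on every stream, without the evenness assumption of [1].

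Suppose the flows are independent and steady, with slot variances $\sigma_l^2$ and window sizes $f_l$. With $M$ counters per bucket, the law of total variance and Theorem 3 bound the expected variance by
$$\frac1b\sum_{l\ne i}Ef_l^2+(1+o(1))\Big(\sigma_i^2+\frac1b\sum_{l\ne i}\sigma_l^2\Big)\frac{W\ln^2(W/M)}{\pi^2M}.$$
We do not claim that this way of sharing memory among flows is optimal.

## 6 Conclusion

For one steady flow and the memory ranges of Theorem 1, the trade-off between bias, variance and memory in a sliding window has a closed form, in bits and in linear counters. Unbiasedness costs a squared logarithm, and periodic cleaning with a spectral correction attains the optimum. The proofs use independence between slots and concern the mean of $k$ estimates. Long-range dependent traffic and the best estimator for the median of $k$ copies remain open.

## References

[1] Y. Wu, S. Jiang, Y. Xu, S. Dong, K. Yang, P. Chen, and T. Yang. Unbiased real-time traffic sketching.

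[2] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 31(6), 2002.

[3] R. Ben Basat, G. Einziger, R. Friedman, and Y. Kassner. Efficient summing over sliding windows. In *SWAT*, 2016.

[4] P. Feng and C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

[5] J. Bulánek, R. Kumar, R. Meka, J. Nelson, and T. Sarlós. A matrix factorization approach in turnstile streaming. arXiv:2607.28819, 2026.

[6] M. Henzinger, J. Upadhyay, and S. Upadhyay. Almost tight error bounds on differentially private continual counting. In *SODA*, 2023.

[7] T. Berger. Information rates of Wiener processes. *IEEE Trans. Inf. Theory*, 16(2), 1970.

[8] M. S. Derpich, J. Østergaard, and G. C. Goodwin. The quadratic Gaussian rate-distortion function for source uncorrelated distortions. arXiv:0801.1703, 2008.

[9] J. Østergaard, U. Erez, and R. Zamir. Incremental refinements and multiple descriptions with feedback. arXiv:2011.02747, 2020.

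[10] F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, and A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. In *ICML*, 2019.

[11] L. P. Barnes, S. Cameron, and B. Howard. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647, 2025.

[12] S. Vargaftik, R. Ben Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher. DRIVE: One-bit distributed mean estimation. In *NeurIPS*, 2021.

[13] C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10, 1963.

[14] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete*, 34, 1976.

[15] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.
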